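# THE EXACT LIMIT OF SELF-CALIBRATED SIGNAL REINJECTION FOR DIVERGENCE-FREE DENOISING OF GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A divergence-free denoiser improves when part of its noisy input is added back, but the right amount depends on the unknown noise level. We determine how well this correction can be made from $q\ge2$ forward passes, the first being on the noisy input. We consider centered Gaussian signals in white Gaussian noise, the optimal divergence-free denoiser, and the limit of large dimension with $q$ fixed. If the signal covariance vanishes on at least a fraction $\rho$ of the dimensions, the minimax relative regret over all adaptive procedures is exactly
$$\Big(\frac{r-1}{r+1}\Big)^2,\qquad r=\cosh^2\Big(\frac{\operatorname{arcosh}\rho^{-1/2}}{2q-1}\Big).$$
A rule that probes the denoiser along its own residual attains this value. For every $\rho$, a recently proposed two-pass rule that probes in a random direction has a worst-case regret more than 20 times the two-pass optimum.

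## 1 INTRODUCTION

A denoiser $f_0:\mathbb R^n\to\mathbb R^n$ with zero divergence can be trained under Gaussian noise without clean data and without the noise level (Herbreteau & Meunier, 2026). The constraint costs accuracy, some of which is recovered at inference time by using
$$f_c=c\,\mathrm{id}+(1-c)f_0. \tag{1}$$
However, the best coefficient $c$ depends on the noise level that training managed to avoid.

Anonymous (2026, Section 5.3) proposed to extract $c$ from the denoiser itself. Given a noisy input $y$, their *self-calibrated signal reinjection* draws $z\sim\mathcal N(0,I)$, spends a second forward pass at $y+\tau z$, and sets
$$\hat c_{\ell_p}\in\arg\min_{c\in\mathbb R}\|f_c(y+\tau z)-f_c(y)\|_p , \tag{2}$$
with $p=1$ by default and $p=2$ as a variant. This step gains up to about 0.8 dB in their experiments, but it comes without a guarantee. It is thus natural to ask whether the second pass could be better spent, and what further passes would bring.

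In this paper, we answer both questions for high-dimensional Gaussian signals and the optimal divergence-free denoiser. In this model, (1) with the right coefficient is the Bayes estimator, so all excess risk is due to calibration. Our contributions are as follows:

1. The exact limiting minimax regret for each fixed number $q\ge2$ of passes, with an explicit optimal rule. The lower bound allows arbitrary adaptive probes and outputs that need not have the form (1).
2. The exact limiting worst-case regret of (2) for $p=2$, and the same value as a lower bound for $p=1$. For rank-deficient signals, it exceeds the two-pass optimum by a factor larger than $81/4$.
3. An extension to log-concave signals supported on a subspace, for the optimal denoiser with zero *expected* divergence. There the upper and lower bounds differ by less than one pass.

## 2 RELATED WORK

**Denoising at an unknown noise level.** Constraint-based methods remove the divergence term from the risk estimate of Stein (1981). Tachella et al. (2025) found the optimal denoiser with zero expected divergence and its affine relation to the Bayes estimator. Herbreteau & Meunier (2026) imposed the constraint pointwise and considered the family (1). Rule (2) adapts an idea of Kim et al. (2022). Reading the noise level from the smallest eigenvalues of a covariance is classical (Pyatykh et al., 2013), and Shen (2026) studies minimax estimation of this level from one sample. Manor & Michaeli (2024) use forward passes to compute leading eigenvectors of a denoiser's Jacobian. We know of no earlier lower bound on the number of passes needed for calibration.

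**Matrix–vector complexity.** Our rule is a Lanczos method, and its analysis follows the Chebyshev approach of Kaniel (1966) and Kuczyński & Woźniakowski (1992). Our lower bound uses moment matching, as in Wu & Yang (2019), and builds on Chewi et al. (2023). They introduced a reduction from adaptive algorithms to Gaussian starting vectors, together with hard instances that are analyzed through Wishart matrices.

Following that approach, Musco et al. (2026) show that $q$ products with a symmetric matrix reveal little beyond its first $4q$ spectral moments. Losing a factor of two in the number of moments would cost a factor approaching 16 in our regret. Dereziński et al. (2026) obtain two polynomial degrees per product for accurate estimation of spectral sums, using matrices that share their eigenvalues. We need different top eigenvalues, each of multiplicity proportional to $n$, and the algorithm also sees a sample $y$ that depends on the matrix. The new ingredient that handles this without losing a single moment is the determinant argument of Lemma 3.

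## 3 THEORY

### 3.1 CALIBRATION AMOUNTS TO LOCATING A SPECTRAL EDGE

Let $x\sim\mathcal N(0,C)$ and $y\mid x\sim\mathcal N(x,\sigma^2I)$, where $C\succeq0$ and $\sigma>0$ are fixed and unknown. Write $x^\star=\mathbb E[x\mid y]$ and
$$H=(C+\sigma^2I)^{-1},\qquad \eta=\frac{n}{\operatorname{tr}H},\qquad A=\eta H,\qquad \lambda=\frac{\eta}{\sigma^2}.$$
The following fact is the Gaussian case of Proposition 1 of Tachella et al. (2025), whose solution is here divergence-free at every point. All proofs are in Appendix B.

**Proposition 1.** *The minimizer of $\mathbb E\|f(y)-y\|^2$ over divergence-free $C^1$ fields is $f_0(y)=y-Ay$. Moreover, $x^\star=f_{c^\star}(y)$ with $c^\star=1-1/\lambda$.*

Note that $0\prec A\preceq\lambda I$. Some assumption is needed to learn more about $\lambda$, since $(C,\sigma^2)$ and $(C+\delta I,\sigma^2-\delta)$ give the same $f_0$ and the same law of $y$. We ask that the signal be weak in a positive fraction of the directions. Fix $\rho\in(0,1)$ and $\varepsilon\ge0$.

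**Assumption 1.** *At least $\rho n$ eigenvalues of $C$ are at most $\varepsilon\sigma^2$.*

Let $\mathcal G_n$ be the set of such pairs $(C,\sigma)$. Equivalently, at least $\rho n$ eigenvalues of $A$ lie in $[\lambda/(1+\varepsilon),\lambda]$. The case $\varepsilon=0$ is that of rank-deficient signals, for which $\lambda$ is the top eigenvalue of $A$.

A *$q$-pass procedure* receives $y$, evaluates $f_0$ at $y$ and at $q-1$ further points, and returns a vector $\hat x$. The points and the output are arbitrary measurable functions of past observations and of internal randomness. The procedure may know $\rho$ and $\varepsilon$. Its *regret* is the fraction of the attainable error reduction that it forfeits:
$$\operatorname{Reg}(\hat x)=\frac{\mathbb E\|\hat x-x\|^2-\mathbb E\|x^\star-x\|^2}{\mathbb E\|y-x\|^2-\mathbb E\|x^\star-x\|^2}=\frac{\mathbb E\|\hat x-x^\star\|^2}{\mathbb E\|y-x^\star\|^2}. \tag{3}$$
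The Bayes estimator has regret 0 and the noisy input has regret 1. Our results are expressed through
$$\phi_N(\beta)=\cosh^2\Big(\frac{\operatorname{arcosh}\beta^{-1/2}}{N}\Big),\qquad r_N=(1+\varepsilon)\phi_N(\rho),\qquad \Delta_N=\Big(\frac{r_N-1}{r_N+1}\Big)^2. \tag{4}$$

### 3.2 A RANDOM PROBE GIVES A BIASED COEFFICIENT

We have $f_c(y+\tau z)-f_c(y)=\tau(z-(1-c)Az)$. Hence
$$\frac1{1-\hat c_{\ell_2}}=\frac{\|Az\|^2}{\langle z,Az\rangle}. \tag{5}$$
This is a weighted average of the eigenvalues of $A$, whereas the target $\lambda$ lies at or above the largest one. The resulting bias persists in high dimension.

**Theorem 1.** *With $r_2=(1+\varepsilon)(1+\rho^{-1/2})/2$,*
$$\lim_{n\to\infty}\sup_{\mathcal G_n}\operatorname{Reg}\big(f_{\hat c_{\ell_2}}(y)\big)=(r_2-1)^2,\qquad \liminf_{n\to\infty}\sup_{\mathcal G_n}\operatorname{Reg}\big(f_{\hat c_{\ell_1}}(y)\big)\ge(r_2-1)^2 .$$

In particular, for $\rho<1/9$, both rules can be worse than returning the noisy input.

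### 3.3 PROBING ALONG THE RESIDUAL IS OPTIMAL

The first pass has already applied $A$ to a random vector, namely $y$. We therefore continue from that vector. Set $d_0=y$, $d_1=y-f_0(y)$ and
$$d_k=d_{k-1}-\frac{f_0(y+\tau d_{k-1})-f_0(y)}{\tau},\qquad 2\le k\le q,$$
so that $d_k=A^ky$ for any $\tau\neq0$. We then maximize the quotient in (5) over all directions on which $A$ is known. For $\kappa\in(0,1]$, let
$$\theta=\max_{0\ne v\in\operatorname{span}(d_0,\dots,d_{q-1})}\frac{\|Av\|^2}{\langle v,Av\rangle},\qquad \hat x_\kappa=f_{1-\kappa/\theta}(y). \tag{6}$$
Computing $\theta$ is a generalized eigenvalue problem for the $q\times q$ matrices $(\langle d_i,d_j\rangle)$ and $(\langle d_{i-1},d_j\rangle)$, where $1\le i,j\le q$. For $q=2$, the rule uses as many passes as (2).

**Theorem 2.** *Fix $\rho\in(0,1)$, $\varepsilon\ge0$ and $q\ge2$. With the infimum taken over all $q$-pass procedures,*
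$$\lim_{n\to\infty}\ \inf_{\hat x}\ \sup_{\mathcal G_n}\operatorname{Reg}(\hat x)=\Delta_{2q-1}. \tag{7}$$
*The limit is attained by (6) with $\kappa=2/(1+r_{2q-1})$. The choice $\kappa=1$ requires neither $\rho$ nor $\varepsilon$, and its worst-case regret is at most $(r_{2q-1}-1)^2+o(1)$.*

**Remarks.** Let $a=\operatorname{arcosh}\rho^{-1/2}$.

1) For $\varepsilon=0$, we have $r_N-1=\sinh^2(a/N)$ and $\sinh(a/2)>\frac32\sinh(a/3)$. Therefore
$$\frac{(r_2-1)^2}{\Delta_3}>\frac{81}{4},\qquad \frac{(r_2-1)^2}{(r_3-1)^2}>\frac{81}{16}.$$
With the same two passes, the worst-case regret of (2) can thus be divided by more than 20, or by more than 5 if $\rho$ is unknown. Table 1 gives some values.

2) For $\varepsilon=0$, the limit behaves as $a^4/(64q^4)$ when $q\to\infty$. For $\varepsilon>0$, it decreases to $(\varepsilon/(2+\varepsilon))^2$.

3) In the example that proves Theorem 1, $A$ has only two distinct eigenvalues. For $\varepsilon=0$, rule (6) with $q=2$ and $\kappa=1$ then returns $x^\star$ exactly.

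Table 1: Limiting worst-case regret for $\varepsilon=0$, evaluated from the formulas above.

| Procedure | Passes | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|
| Rule (2) (exact for $\ell_2$, lower bound for $\ell_1$) | 2 | $1.17$ | $4.3\cdot10^{-2}$ | $7.3\cdot10^{-4}$ |
| Rule (6), $\kappa=1$ (upper bound) | 2 | $0.172$ | $7.9\cdot10^{-3}$ | $1.4\cdot10^{-4}$ |
| Optimum | 2 | $0.029$ | $1.8\cdot10^{-3}$ | $3.5\cdot10^{-5}$ |
| Optimum | 3 | $0.0042$ | $2.4\cdot10^{-4}$ | $4.6\cdot10^{-6}$ |

## 4 WHAT $q$ PASSES CAN REVEAL

Since $y\sim\mathcal N(0,H^{-1})$, the inner products among $y,Hy,\dots,H^qy$ estimate the integrals of the spectral distribution of $H$ against
$$\mathcal V=\operatorname{span}\{t^{-1},1,t,\dots,t^{2q-1}\}.$$
Another procedure might hope to learn more. It can mix fresh random vectors into its probes, and the fluctuations of its inner products depend on higher moments. The next theorem, which yields the lower bound in (7), shows that this does not help in the worst case. The *transcript* of an algorithm consists of its input, internal randomness, queries and answers.

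**Theorem 3.** *Let $q\ge2$ and $\gamma>0$. Let $\mu_0,\mu_1$ be finitely supported probability measures on $(0,\infty)$ with rational atoms and weights. Assume that they share at least $2q+1$ atoms and have equal integrals on $\mathcal V$. For all large $n$, there are random symmetric $n\times n$ matrices $H_0,H_1$ such that:*

1. *The eigenvalues of $H_h$ are the atoms $t$ of $\mu_h$, with multiplicities $n\mu_h(t)+O(n^{3/4})$, uniformly over realizations.*
2. *The traces of $H_0$ and $H_1$ are equal and deterministic.*
3. *For every algorithm that receives $y\sim\mathcal N(0,H_h^{-1})$ and $H_hy$, and then requests $q-1$ adaptive products with $H_h$, the laws of the transcript under $h=0$ and $h=1$ are within total variation $\gamma$.*

The proof randomizes the multiplicities, which masks one part of the fluctuations. The variance of the remaining part is governed by a coefficient of a $q\times q$ determinant with quadratic entries. It therefore involves only integrals on $\mathcal V$.

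## 5 EXTENSION TO LOG-CONCAVE SIGNALS

Let $\mathcal L_n$ be the class of models in which $\sigma>0$ is arbitrary and $x$ has a log-concave law supported on an affine subspace of dimension at most $(1-\rho)n$. Let $p_y$ be the density of $y$. We take
$$f_0=\mathrm{id}+\eta\nabla\log p_y,\qquad \eta=n\big/\mathbb E\|\nabla\log p_y(y)\|^2,$$
which is the optimal denoiser with zero expected divergence (Tachella et al., 2025). It is nonlinear in general, and we allow a pass to be either an evaluation or a Jacobian–vector product.

**Corollary 1.** *For fixed $\rho\in(0,1)$ and $q\ge2$, and with $\varepsilon=0$ in (4), the minimax regret of $q$-pass procedures satisfies*
$$\Delta_{2q-1}-o(1)\le\inf_{\hat x}\sup_{\mathcal L_n}\operatorname{Reg}(\hat x)\le\Delta_{2q-2}+o(1).$$
*The upper bound holds for (6) with $A=I-J_{f_0}(y)$ and $\kappa=2/(1+r_{2q-2})$, the maximum being taken over $v\in\operatorname{span}(z,Az,\dots,A^{q-2}z)$ with $Av\neq0$, for an independent $z\sim\mathcal N(0,I)$.*

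## 6 CONCLUSION

For high-dimensional Gaussian signals, we determined the best worst-case regret of signal reinjection for each fixed number of passes $q\ge2$. A random probe falls short of this limit. Probing along the residual attains it, and no other choice of probes or post-processing does better.

## REFERENCES

Anonymous. Compact representations of divergence-free fields for self-supervised image denoising. Submission to ICLR 2027, 2026.

S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

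S. Herbreteau and E. Meunier. Divergence-free neural networks with application to image denoising. In *ICLR*, 2026.

T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*, 28, 2015.

S. Kaniel. Estimates for some computational techniques in linear algebra. *Mathematics of Computation*, 20, 1966.

K. Kim, T. Kwon, and J. C. Ye. Noise distribution adaptive self-supervised image denoising using Tweedie distribution and score matching. In *CVPR*, 2022.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

H. Manor and T. Michaeli. On the posterior distribution in denoising: Application to uncertainty quantification. In *ICLR*, 2024.

C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.

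A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

S. Pyatykh, J. Hesser, and L. Zheng. Image noise level estimation by principal component analysis. *IEEE Transactions on Image Processing*, 22, 2013.

Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9, 1981.

J. Tachella, M. Davies, and L. Jacques. UNSURE: Self-supervised learning with Unknown Noise level and Stein's Unbiased Risk Estimate. In *ICLR*, 2025.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47, 2019.

## A LIMITATIONS

Our results concern the population-optimal denoiser at one unknown noise level, in exact arithmetic, with $q$ fixed as $n\to\infty$. The upper bounds do not cover imperfectly trained networks, training over a range of noise levels, or Poisson noise, and we report no experiments. The hard signals are randomly rotated, so a method that exploits the spatial structure of images may do better on images. Finally, the improvement factors refer to the regret (3), not to the total mean squared error.

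## B PROOFS

**Proof of Proposition 1.**

The field $f_0$ is divergence-free because $\operatorname{tr}A=n$. Let $g$ be a divergence-free $C^1$ field with $\mathbb E\|g(y)\|^2<\infty$, and let $p_y$ be the density of $y$. For a smooth compactly supported $\chi$ equal to 1 near the origin, integration by parts gives $\int\langle g,\nabla(\chi(\cdot/k)p_y)\rangle=0$. Letting $k\to\infty$ yields $\mathbb E\langle g(y),Hy\rangle=0$.

Apply this to $g=f-f_0$, where $f$ is any competitor with finite loss. Since $f_0(y)-y=-\eta Hy$,
$$\mathbb E\|f(y)-y\|^2=\mathbb E\|f(y)-f_0(y)\|^2+\mathbb E\|f_0(y)-y\|^2 .$$
Finally, $x^\star=CHy=y-\sigma^2Hy=y-Ay/\lambda$. □

For $A\succeq0$ and a vector $w$ with $Aw\ne0$, let $\theta_N(A,w)$ be the maximum of $\langle u,Au\rangle/\|u\|^2$ over nonzero $u$ in
$$\operatorname{span}\{A^{j/2}w:\ 0\le j<N,\ j\equiv N-1 \bmod 2\}. \tag{8}$$

**Lemma 1.** *Let $0\preceq A\preceq\lambda I$. Let $E$ be spanned by eigenvectors of $A$ with eigenvalues at least $\lambda/(1+\varepsilon)$, and let $P_E$ be the orthogonal projector onto $E$. If $\beta=\|P_Ew\|^2/\|w\|^2>0$, then*
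$$1\le\lambda/\theta_N(A,w)\le(1+\varepsilon)\phi_N(\beta).$$

*Proof.* Clearly $\theta=\theta_N(A,w)\in(0,\lambda]$. The Chebyshev polynomials satisfy $T_N(t)^2=1+(t^2-1)U_{N-1}(t)^2$, and $U_{N-1}$ has degree $N-1$ and the parity of $N-1$. Put $X=(A/\theta)^{1/2}$. The vector $u=U_{N-1}(X)w$ belongs to (8), so
$$\|T_N(X)w\|^2=\|w\|^2+\langle u,(A/\theta-I)u\rangle\le\|w\|^2 .$$
Let $s=\lambda/((1+\varepsilon)\theta)$. If $s\le1$, we are done. Otherwise, since $T_N$ is positive and increasing on $[1,\infty)$, the left side is at least $\beta T_N(\sqrt s)^2\|w\|^2$. Thus $T_N(\sqrt s)\le\beta^{-1/2}$. As $T_N(\cosh b)=\cosh Nb$, this means $s\le\phi_N(\beta)$. □

**Lemma 2.** *Suppose that $y-f_0(y)=\lambda(y-x^\star)$. Let $A$ and $E$ be as in Lemma 1, where $A$ may depend on $y$ but $E$ is fixed and has dimension $k=\lceil\rho n\rceil$. Let $w\sim\mathcal N(0,I)$, and assume that either $w$ is independent of $y$ or $y-x^\star$ is centered Gaussian. For $\kappa\in(0,1]$, the estimate $\hat x=y-\kappa(y-f_0(y))/\theta_N(A,w)$ satisfies*
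$$\sqrt{\operatorname{Reg}(\hat x)}\le\max(1-\kappa,\ \kappa r_N-1)+o(1),$$
*where the $o(1)$ term depends only on $n,N,\rho,\varepsilon$.*

*Proof.* Let $\omega=\|y-x^\star\|^2/\mathbb E\|y-x^\star\|^2$, so that
$$\operatorname{Reg}(\hat x)=\mathbb E\big[(\kappa\lambda/\theta_N-1)^2\omega\big].$$
The variable $\beta=\|P_Ew\|^2/\|w\|^2$ has law $\mathrm{Beta}(k/2,(n-k)/2)$. It tends to $\rho$ in probability, and $\mathbb E\beta^{-5}=\prod_{j=1}^5\frac{n-2j}{k-2j}$ is bounded for large $n$. Since $\phi_N(\beta)\le1/\beta$, the variable $\delta=(1+\varepsilon)|\phi_N(\beta)-\phi_N(\rho)|$ tends to 0 in $L^4$. By Lemma 1,
$$|\kappa\lambda/\theta_N-1|\le\max(1-\kappa,\kappa r_N-1)+\delta .$$
By Minkowski's inequality, it remains to show that $\mathbb E[\delta^2\omega]\to0$. In the independent case, this expectation equals $\mathbb E\delta^2$. In the Gaussian case, $\mathbb E\omega^2\le3$, so it is at most $(3\mathbb E\delta^4)^{1/2}$. □

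The maximum in Lemma 2 equals $r_N-1$ for $\kappa=1$, and $\sqrt{\Delta_N}$ for $\kappa=2/(1+r_N)$.

**Proof of Theorem 1.**

The quotient (5) is $\theta_2(A,z)$, so Lemma 2 gives the upper bound for $\ell_2$.

For the lower bounds, let $H$ have Haar-distributed eigenvectors, eigenvalue 1 with multiplicity $\lceil\rho n\rceil$, and all other eigenvalues equal to $\sqrt\rho/(1+\sqrt\rho)$. With $\sigma^2=1/(1+\varepsilon)$ and $C=H^{-1}-\sigma^2I$, every realization lies in $\mathcal G_n$. We have $\operatorname{tr}H/n\to\sqrt\rho$ and $\operatorname{tr}H^2/n\to2\rho/(1+\sqrt\rho)$. Hence
$$\lambda\to(1+\varepsilon)\rho^{-1/2},\qquad \operatorname{tr}A/n=1,\qquad \operatorname{tr}A^2/n\to m:=\frac2{1+\sqrt\rho}.$$

We claim that $\hat b=1-\hat c$ tends to $1/m$ in probability for both rules. For $\ell_2$, this follows from (5) and the law of large numbers.

For $\ell_1$, the conditional law of $Az$ given $z$ is invariant under rotations that fix $z$. Thus $(z,Az)$ has the law of $(z,\alpha z+\alpha'z')$, where $z'$ is a standard Gaussian vector independent of $z$ and the random scalars $(\alpha,\alpha')$ tend to $(1,\sqrt{m-1})$ in probability. For each $b\in\mathbb R$, it follows that
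$$\|z-bAz\|_1/n\to\sqrt{2/\pi}\,\sqrt{1-2b+mb^2}$$
in probability. The left side is convex in $b$, and the limit has the unique minimizer $1/m$. Comparing the values at $1/m$ and $1/m\pm\delta$, for any $\delta>0$, proves the claim.

The regret averaged over $H$ is $\mathbb E[(\hat b\lambda-1)^2\omega]$, with $\omega=\|Hy\|^2/\operatorname{tr}H$. In probability, $\hat b\lambda\to r_2$ and $\omega\to1$. Fatou's lemma gives the lower bounds. □

We now prepare the proof of Theorem 3. Let $L(t)$ be a $q\times q$ lower triangular matrix with unit diagonal and entries affine in $t>0$. For $s_2,\dots,s_q\in\mathbb R$, put
$$F(t)=L(t)^{-1}\operatorname{diag}(t^{-1/2},s_2,\dots,s_q). \tag{9}$$
Let $\mathcal M_F$ be the linear space of functions $M=F^\top\Theta F$, where $\Theta(t)$ is a symmetric matrix whose entries are polynomials of degree at most 2.

**Lemma 3.** *If $M\in\mathcal M_F$, then $\operatorname{tr}M\in\mathcal V$ and $(\operatorname{tr}M)^2-\operatorname{tr}(M^2)\in\mathcal V$.*

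*Proof.* Suppose first that all $s_k\ne0$, and let
$$S=(FF^\top)^{-1}=L^\top\operatorname{diag}(t,s_2^{-2},\dots,s_q^{-2})L .$$
The first row of $L$ is $(1,0,\dots,0)$, so the entries of $S$ have degree at most 2. Also, $\det S=t\prod_k s_k^{-2}$. For every real $u$, the polynomial $\det(S+u\Theta)$ has degree at most $2q$ in $t$, and therefore
$$\det(I+uM)=\det(I+u\Theta S^{-1})=\frac{\det(S+u\Theta)}{\det S}\in\mathcal V .$$
The coefficients of $u$ and $u^2$ are $\operatorname{tr}M$ and $\frac12((\operatorname{tr}M)^2-\operatorname{tr}(M^2))$, so both lie in $\mathcal V$. The general case follows by continuity in the $s_k$, since a finite-dimensional space of functions is closed under pointwise limits. □

**Lemma 4.** *Let $X_0,X_1$ be Gaussian vectors, $m\ge2$ and $0\le\delta\le1/2$. A randomized algorithm makes at most $m$ adaptive linear measurements of $X_h$. Suppose that, for every sequence of answers, every $M$ in the span of the measurements satisfies*
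$$\mathbb E\langle M,X_1\rangle=\mathbb E\langle M,X_0\rangle,\qquad |\operatorname{Var}\langle M,X_1\rangle-\operatorname{Var}\langle M,X_0\rangle|\le\delta\operatorname{Var}\langle M,X_0\rangle .$$
*Then the two laws of the transcript are within total variation $m\delta$.*

*Proof.* Condition on the internal randomness. Center the answers, and orthonormalize the successive measurements for the covariance of $X_0$. A residual measurement of zero variance has the same constant answer under both hypotheses and can be dropped. After padding with independent standard normal variables, the transcript is a function of a vector $\xi\in\mathbb R^m$ of answers.

Freeze the measurements selected along the answers $\xi$, and let $\Sigma_h(\xi)$ be their covariance matrix under hypothesis $h$. Then $\Sigma_0=I$ and $\|\Sigma_1-I\|\le\delta$. Each measurement is determined by the earlier answers, so its conditional law given these answers is the same as for the frozen measurements. Multiplying the conditional densities shows that the density of the answers at $\xi$ is the $\mathcal N(0,\Sigma_h(\xi))$ density at $\xi$. For both $h$, this is at least
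$$(2\pi(1+\delta))^{-m/2}\exp\Big(-\frac{\|\xi\|^2}{2(1-\delta)}\Big).$$
This common lower bound has integral $\big(\frac{1-\delta}{1+\delta}\big)^{m/2}\ge1-m\delta$. □

**Proof of Theorem 3.**

*Step 1: the matrices.* Let $\mathcal T$ be the union of the two supports, and let $t_0,\dots,t_{2q}$ be common atoms. Consider the vectors $(k_t)_{t\in\mathcal T}$ supported on $t_0,\dots,t_{2q}$ with $\sum_tk_t=\sum_ttk_t=0$. By rationality, this space has an integer basis $k^{(1)},\dots,k^{(2q-1)}$.

Let $D$ be a common denominator of all weights, and put $n'=D\lfloor n/D\rfloor$. Draw $g\sim\mathcal N(0,I_{2q-1})$ and set $\bar g=g\,\mathbf 1\{\|g\|\le n^{1/4}\}$. For a constant $B$ chosen in Step 4, define
$$n_t=n'\mu_h(t)+(n-n')\mathbf 1\{t=t_0\}+\sum_i\lfloor B\sqrt n\,\bar g_i\rfloor k_t^{(i)} .$$
For large $n$, these are nonnegative integers with sum $n$. Let $\Lambda$ be diagonal with each $t$ repeated $n_t$ times, and let $H_h=U\Lambda U^\top$ with $U$ an independent Haar orthogonal matrix. Property 1 is clear. Property 2 holds because the trace equals $n'\int t\,d\mu_h+(n-n')t_0$ and $t\in\mathcal V$.

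*Step 2: reduction to linear measurements.* Let $Z=(z_1,\dots,z_q)$ have independent standard Gaussian columns. Set $W_t=Z^\top\Pi_tZ$, where $\Pi_t$ projects onto $\ker(\Lambda-tI)$. For a function $M$ with values in the symmetric $q\times q$ matrices, write $\langle M,W\rangle=\sum_{t\in\mathcal T}\operatorname{tr}(M(t)W_t)$. We simulate the transcript from such measurements, without knowing $h$.

Let $v_1=y,v_2,\dots,v_q$ be the queries. We generate *hidden* vectors $\tilde v_k=U^\top v_k$ and $\Lambda\tilde v_k$, starting from $\tilde v_1=\Lambda^{-1/2}z_1$, and sample $U$ only where it is needed. At any stage, let $\tilde E$ be the span of the hidden vectors whose images are already known, and let $E=U\tilde E$. By Haar invariance, given $\Lambda$ and everything generated so far, $U$ restricts to a uniform isometry from $\tilde E^\perp$ onto $E^\perp$. The following two operations therefore reproduce the true law.

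- *Answering.* To output $U\tilde u$, where $\tilde u=\tilde v_1$ or $\tilde u=\Lambda\tilde v_k$, take the image of the projection of $\tilde u$ onto $\tilde E$. Add a uniform vector of $E^\perp$ of length $\operatorname{dist}(\tilde u,\tilde E)$. This needs only inner products among hidden vectors.
- *Reading a query.* For $k\ge2$, write $v_k$ as a combination of $v_j,H_hv_j$ $(j<k)$ plus a vector $v_k^\perp\in E^\perp$. Realize $U^\top v_k^\perp$ as $s_kP_{\tilde E^\perp}z_k$, with $s_k=\|v_k^\perp\|/\|P_{\tilde E^\perp}z_k\|$. This needs the inner products of $z_k$ with itself and with earlier hidden vectors. If $v_k^\perp=0$, set $s_k=0$ and do not request them.

Consequently, with coefficients known to the simulator,
$$\tilde v_k=s_kz_k+\sum_{j<k}(a_{kj}I+b_{kj}\Lambda)\tilde v_j\qquad(k\ge2). \tag{10}$$
Thus $\tilde v_k=\sum_lF_{kl}(\Lambda)z_l$, where $F$ is given by (9) with $L_{kj}=-(a_{kj}+b_{kj}t)$ for $j<k$. The inner products among hidden vectors are
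$$\langle\tilde v_i,\Lambda^l\tilde v_j\rangle=\sum_tt^l\big(F(t)W_tF(t)^\top\big)_{ij},\qquad l\in\{0,1,2\},$$
which are measurements in $\mathcal M_F$. Inner products involving $z_k$ are requested only when $s_k\ne0$. By (10), they are then linear combinations of the preceding measurements.

We will also run the simulator on inputs $W$ that need not consist of Gram matrices. If an operation is undefined, it stops, and we complete $F$ by setting the undetermined $s_k$ to 1 and the other undetermined coefficients to 0. On every run, it makes at most $9q^2$ measurements, all in a single space $\mathcal M_F$.

*Step 3: Gaussian approximation.* Let $G$ be a symmetric $q\times q$ matrix with independent centered Gaussian entries on and above the diagonal, of variance 2 on the diagonal and 1 above it. For fixed $q$, the total variation distance between a standard $q\times q$ Wishart matrix with $d$ degrees of freedom and $dI+\sqrt d\,G$ tends to 0 as $d\to\infty$ (Jiang & Li, 2015; Bubeck et al., 2016).

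Given $g$, the $W_t$ are independent Wishart matrices with $n_t$ degrees of freedom, and $(n_t-n\mu_h(t))/\sqrt n\to B\sum_ig_ik_t^{(i)}$. By dominated convergence in $g$, the law of $W$ is within total variation $o(1)$ of that of
$$\widetilde W_t=n\mu_h(t)I+\sqrt n\Big(B\sum_ig_ik_t^{(i)}I+\sqrt{\mu_h(t)}\,G_t\Big),$$
where the $G_t$ are independent copies of $G$. When $\mu_h(t)=0$, both $W_t$ and $\widetilde W_t$ vanish. The error does not depend on the algorithm.

The vector $\widetilde W$ is Gaussian. With $p=\operatorname{tr}M$, the variable $\langle M,\widetilde W\rangle$ has mean $n\int p\,d\mu_h$ and variance $nQ_h(M)$, where
$$Q_h(M)=2\int\operatorname{tr}(M^2)\,d\mu_h+B^2K(p),\qquad K(p)=\sum_i\Big(\sum_tk_t^{(i)}p(t)\Big)^2 .$$

*Step 4: comparison.* Let $M\in\mathcal M_F$. By Lemma 3, the two means agree and
$$Q_1(M)-Q_0(M)=2\int p^2\,d(\mu_1-\mu_0).$$
An element of $\mathcal V$ is determined by its values at $t_0,\dots,t_{2q}$. Hence the $L^2(\mu_0)$ norm $\|\cdot\|$ is a norm on $\mathcal V$, and the kernel of $K$ in $\mathcal V$ consists exactly of the affine functions.

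Let $\bar p$ be the orthogonal projection of $p$ onto the affine functions. Since $q\ge2$, we have $\bar p^2\in\mathcal V$. By finite dimensionality,
$$\Big|\int p^2\,d(\mu_1-\mu_0)\Big|=\Big|\int(p+\bar p)(p-\bar p)\,d(\mu_1-\mu_0)\Big|\le C_1\|p\|\,\|p-\bar p\|\le C_2\|p\|\sqrt{K(p)},$$
with constants independent of $F$, $B$ and $n$. On the other hand, $\operatorname{tr}(M^2)\ge p^2/q$ gives
$$Q_0(M)\ge\tfrac2q\|p\|^2+B^2K(p)\ge2B\sqrt{2/q}\,\|p\|\sqrt{K(p)} .$$
Therefore $|Q_1-Q_0|\le(C_3/B)Q_0$ on every space $\mathcal M_F$. By Lemma 4 and Step 3, for $B\ge2C_3$, the transcripts are within total variation $9q^2C_3/B+o(1)$. Taking $B$ large and then $n$ large proves Property 3. □

**Lemma 5.** *Let $N=2q-1$, and let $R\in(1,\phi_N(\rho))$ be rational. There are measures $\mu_0,\mu_1$ satisfying the assumptions of Theorem 3 whose largest atoms are $R$ and $1$, respectively, each with weight greater than $\rho$.*

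*Proof.* Start with the nodes $t_j=\cos^2(j\pi/(2N))$, $0\le j\le N$, and their Lagrange polynomials $\ell_j$. Since $R>t_0=1$, the number $\ell_j(R)$ has sign $(-1)^j$, and $\ell_0(R)>1$. The function $T_N(\sqrt t)^2$ is a polynomial of degree $N$. It equals 1 at $t_j$ for even $j$ and 0 for odd $j$. Writing $\alpha^\pm$ for positive and negative parts, we get
$$\sum_j\ell_j(R)^+=T_N(\sqrt R)^2<1/\rho .$$
Move $t_1,\dots,t_N$ slightly to distinct rationals in $(0,1)$, preserving $\sum_j\ell_j(R)^+<1/\rho$ and $\ell_0(R)>1$.

Add a small rational node $t_{N+1}>0$. For $p\in\mathcal V$, interpolation of the polynomial $tp(t)$ gives
$$p(R)=\sum_{j=0}^{N+1}\alpha_jp(t_j),\qquad \alpha_j=\frac{t_j}{R}\prod_{i\ne j}\frac{R-t_i}{t_j-t_i}\in\mathbb Q .$$
As $t_{N+1}\to0$, we have $\alpha_j\to\ell_j(R)$ for $j\le N$ and $\alpha_{N+1}\to0$. We can thus choose $t_{N+1}$ and a rational $\delta>0$ so that $\alpha_0>1$ and $S:=\sum_j(\alpha_j^++\delta)<1/\rho$. With $[t]$ denoting the unit mass at $t$, define
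$$\mu_0=\frac1S\Big([R]+\sum_j(\alpha_j^-+\delta)[t_j]\Big),\qquad \mu_1=\frac1S\sum_j(\alpha_j^++\delta)[t_j].$$
These measures agree on $\mathcal V$, so both have mass 1. They share $N+2=2q+1$ atoms, and their largest atoms have weight at least $1/S>\rho$. □

**Proof of Theorem 2.**

($\le$) The vector $w=H^{1/2}y$ is standard Gaussian, and $A^{1/2}d_k=\sqrt\eta\,A^kw$. Substituting $u=A^{1/2}v$ in (6) shows that $\theta=\theta_{2q-1}(A,w)$. As $y-x^\star$ is centered Gaussian, Lemma 2 gives the bounds for both choices of $\kappa$.

($\ge$) Take $R,\mu_0,\mu_1$ from Lemma 5 and $H_0,H_1$ from Theorem 3. Set
$$r=(1+\varepsilon)R,\qquad \sigma_0^2=1/r,\qquad \sigma_1^2=1,\qquad C_h=H_h^{-1}-\sigma_h^2I .$$
The smallest eigenvalues of $C_0$ and $C_1$ are $\varepsilon\sigma_0^2$ and 0. For large $n$, each has multiplicity at least $\rho n$, so every realization of $(C_h,\sigma_h)$ lies in $\mathcal G_n$.

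The common trace $T$ is deterministic. A pass through $f_0=\mathrm{id}-(n/T)H_h$ is therefore equivalent to a product with $H_h$. Thus the laws $P_0,P_1$ of the transcript of any $q$-pass procedure are within total variation $\gamma$.

The vectors $u=H_hy$ and $e=y-\hat x$ are functions of the transcript. Since $y-x^\star=\sigma_h^2u$ and $\mathbb E[\|u\|^2\mid H_h]=T$, the regrets averaged over $H_h$ are
$$\mathcal R_0=\mathbb E_0\|re-u\|^2/T,\qquad \mathcal R_1=\mathbb E_1\|u-e\|^2/T .$$
By convexity of the squared norm,
$$\frac{\|re-u\|^2}{r+1}+\frac{r\|u-e\|^2}{r+1}\ge\Big(\frac{r-1}{r+1}\Big)^2\|u\|^2 .$$
The variable $\omega=\|u\|^2/T$ satisfies $\mathbb E_0\omega=1$ and $\mathbb E_0\omega^2\le3$. Integrating against the common part $P_0\wedge P_1$ and applying the Cauchy–Schwarz inequality to the remainder of $P_0$, we obtain
$$\sup_{\mathcal G_n}\operatorname{Reg}(\hat x)\ge\frac{\mathcal R_0+r\mathcal R_1}{r+1}\ge\Big(\frac{r-1}{r+1}\Big)^2\int\omega\,d(P_0\wedge P_1)\ge\Big(\frac{r-1}{r+1}\Big)^2\big(1-\sqrt{3\gamma}\big).$$
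This holds for every procedure once $n$ is large. Let $n\to\infty$, then $\gamma\to0$, then $R\uparrow\phi_{2q-1}(\rho)$. □

**Proof of Corollary 1.**

For $\varepsilon=0$, we have $\mathcal G_n\subset\mathcal L_n$. On $\mathcal G_n$, the denoiser is the linear map of Proposition 1, for which Jacobian–vector products and evaluations are equivalent. Theorem 2 gives the lower bound.

For the upper bound, put $\lambda=\eta/\sigma^2$. Tweedie's formulas (Efron, 2011) state that $x^\star=y+\sigma^2\nabla\log p_y$ and $\operatorname{Cov}(x\mid y)=\sigma^2I+\sigma^4\nabla^2\log p_y$. Hence $y-f_0(y)=\lambda(y-x^\star)$ and
$$A=-\eta\nabla^2\log p_y(y)=\lambda\big(I-\operatorname{Cov}(x\mid y)/\sigma^2\big)\preceq\lambda I .$$
Convolution preserves log-concavity (Prékopa, 1973), so $A\succeq0$. Moreover, $A=\lambda I$ on the normal space of the affine subspace that carries $x$. This space is fixed and has dimension at least $\lceil\rho n\rceil$.

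The $q-1$ products $Az,\dots,A^{q-1}z$ determine the maximum in the statement, which equals $\theta_{2q-2}(A,z)$ by the substitution $u=A^{1/2}v$. As $z$ is independent of $y$, Lemma 2 applies with $N=2q-2$. □
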